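# Exact Community Recovery over Signed Graphs with Corrupted Edges at Every Node

Claude

*Autonomous unpublished manuscript*

## Abstract

The edges of a signed network are usually reported by its own members, and any of them can be false. We study exact community recovery in the signed stochastic block model with logarithmic degrees when an adversary may insert, delete or flip $\gamma\log n$ edges at *every* node, which is a constant fraction of each neighborhood. For any fixed number of communities and arbitrary connectivity parameters, we identify a divergence $D_\gamma$ that governs the problem. If $D_\gamma>1$, a nearly-linear time algorithm returns a list of constant size that contains the true labeling exactly. If $D_\gamma<1$, even lists of size $\exp(n^{\Omega(1)})$ fail. Reducing the list to one answer requires a second condition, $\gamma<\Gamma$. For the symmetric model, we compute both conditions in closed form and prove that together they are the information-theoretic limit of exact recovery. To our knowledge, this threshold is new even for the unsigned two-community model.

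## 1 INTRODUCTION

A signed graph records friendly relations as positive edges and hostile relations as negative edges. In the signed stochastic block model (SSBM) with two equal communities, an edge of sign $\pm$ appears with probability $\alpha^\pm\log n/n$ inside a community and $\beta^\pm\log n/n$ across. The threshold for recovering the communities exactly is

$$(\sqrt{\alpha^+}-\sqrt{\beta^+})^2+(\sqrt{\alpha^-}-\sqrt{\beta^-})^2=2. \tag{1}$$

Wang, Wang and So (2022) reach it in nearly-linear time with power iterations followed by generalized power iterations (GPIs). Their main observation is that the two signs deserve different weights: a negative edge should count $\xi=\log(\beta^-/\alpha^-)/\log(\alpha^+/\beta^+)$ times as much as a positive one.

These weights take every edge at face value, and the sign that carries more weight is also the more profitable one to forge. We therefore ask how many false edges exact recovery can survive, and how the signs should then be weighted. A bound on the total number of false edges is not the right measure, because $O(\log n)$ changes erase a node. We bound the number of changes at each node instead. This allows $\Theta(n\log n)$ changes, chosen with full knowledge of the graph and the communities.

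For the model above, with $\alpha^+>\beta^+$ and $\beta^->\alpha^-$, the answer is as follows. Define

$$\Phi(p,q,g)=p+q-\sqrt{g^2+4pq}-g\log\frac{2p}{g+\sqrt{g^2+4pq}}\qquad(0\le g<p-q),$$

and $\Phi(p,q,g)=0$ for $g\ge p-q$. Apart from boundary cases, exact recovery survives $\gamma\log n$ changes per node if and only if

$$\Phi(\alpha^+,\beta^+,2\gamma)+\Phi(\beta^-,\alpha^-,2\gamma)>2\quad\text{and}\quad \gamma<\tfrac14\max\{\alpha^+-\beta^+,\ \beta^--\alpha^-\}.$$

The first condition prevents the adversary from disguising individual nodes, and at $\gamma=0$ it gives (1). The second prevents it from planting a rival partition of the whole graph.

### 1.1 Related Works

Without corruptions, exact recovery thresholds were found by Abbe, Bandeira and Hall (2016) for two communities, by Abbe and Sandon (2015) for general block models, and by Jog and Loh (2015) and Yun and Proutiere (2016) for labeled edges.

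Sharp thresholds for exact recovery are also known against the monotone adversary of Feige and Kilian (2001), whose changes must all agree with the true partition (Hajek, Wu and Xu, 2016; Perry and Wein, 2017). Harmful changes have mainly been studied for partial recovery. Makarychev, Makarychev and Vijayaraghavan (2016) and Ding et al. (2021) bound the total number of altered edges. Liu and Moitra (2022) obtain the optimal error exponent when a small fraction of the nodes is corrupted, and Hopkins et al. (2026) study optimal accuracy under corruptions at constant degree. In our setting every node is attacked and no error is allowed.

Budgets at each node are standard in the theory of local resilience of random graphs (Sudakov and Vu, 2008). In estimation, Chen et al. (2013) give sufficient conditions, with unspecified constants, for low-rank recovery from random errors together with a bounded number of adversarial errors per row. Maunu and Lerman (2023) tolerate a fraction below $1/4$ of outliers per node in noiseless planar rotation synchronization. Our second condition is a block model counterpart of that constant.

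Our algorithm draws on several known ideas. These are weak regularity (Frieze and Kannan, 1999; Alon and Naor, 2006; Coja-Oghlan, Cooper and Frieze, 2010), its use for list decoding (Jeronimo, Srivastava and Tulsiani, 2021), outlier filtering (Diakonikolas et al., 2016), and the comparison of local and global correlation on expanders (Barak, Raghavendra and Steurer, 2011). Sparse regularity lemmas assume that the graph has no small dense spots, and our adversary can create such spots everywhere. We show that whenever regularization fails to terminate, it exposes a large set of edges of which almost all are forged.

### 1.2 Main Contributions

(1) For every SSBM, we determine the sharp threshold for producing a short list that contains the true labeling exactly (Theorem 1).

(2) For the symmetric SSBM with any $k\ge2$, we determine the sharp threshold for unique exact recovery (Theorem 2 and Corollary 1). For other SSBMs we locate it up to a term that is of lower order when the degrees are large.

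(3) One algorithm attains all of these guarantees in $O(n\log^4n)$ time.

(4) We find the optimal weights of the two signs under attack. Depending on the cost of a flip, a strong adversary makes it optimal either to ignore one sign or to weight both equally (Section 4).

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$, and $\mathbf 1_C$ for the indicator vector of a set $C$. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, $\langle\cdot,\cdot\rangle$ is the entrywise inner product, and $\circ$ is the entrywise product. Constants may depend on all parameters except $n$. "With high probability" (w.h.p.) means with probability $1-o(1)$. Running times count arithmetic operations.

## 2 PRELIMINARIES AND MAIN RESULTS

### 2.1 Signed Stochastic Block Model with Local Corruptions

Let $\mathcal S$ be a finite set of edge types and let $\mathcal S_0=\mathcal S\cup\{0\}$, where $0$ means no edge. Signed graphs have $\mathcal S=\{+,-\}$ and unsigned graphs have $\mathcal S=\{+\}$. A graph is a symmetric array $G\in\mathcal S_0^{n\times n}$ with zero diagonal, and $G^s$ is the adjacency matrix of its edges of type $s$.

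**Definition 1 (SSBM).** Fix $k\ge2$, positive rationals $\pi_1,\dots,\pi_k$ with sum $1$, and vectors $P_{ab}=P_{ba}\in(0,\infty)^{\mathcal S}$. Let $n$ be such that each $\pi_an$ is an integer. The labeling $\sigma^*:[n]\to[k]$ is uniform among those whose communities $V_a$ have sizes $\pi_an$. In the *clean graph* $B$, each pair $uv$ independently has type $s\in\mathcal S$ with probability $P^s_{\sigma^*(u)\sigma^*(v)}\log n/n$, and has type $0$ otherwise. The model is *symmetric* if $\pi_a=1/k$, $P_{aa}=\alpha$, and $P_{ab}=\beta$ for all $a\ne b$.

**Definition 2 (Adversary).** Fix $\gamma>0$ and a metric $d$ on $\mathcal S_0$ with largest value $\bar d$. A graph $A$ is *admissible* for $B$ if

$$\sum_u d(A_{uv},B_{uv})\le\gamma\log n\qquad\text{for every node }v.$$

An adversary is a possibly randomized map from $(\sigma^*,B)$ to an admissible $A$. The estimator sees only $A$ and the parameters.

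Under the *unit cost* $d(s,t)=\mathbf 1\{s\neq t\}$, the adversary may insert, delete or flip any $\gamma\log n$ edges at each node.

A *symmetry* is a permutation of $[k]$ that preserves $\pi$ and $P$. Exact recovery means returning $\varphi\circ\sigma^*$ for some symmetry $\varphi$, and mislabeled nodes are counted after applying the best symmetry.

### 2.2 The Two Thresholds

For weights $w\in\mathbb R^{\mathcal S}$, put $w_0=0$ and define

$$\operatorname{Lip}(w)=\max_{s\ne t\in\mathcal S_0}\frac{|w_s-w_t|}{d(s,t)},\qquad \|p\|_d=\max_{\operatorname{Lip}(w)\le1}\langle w,p\rangle\quad(p\in\mathbb R^{\mathcal S}).$$

Note that $\|p\|_d\le\bar d\|p\|_1$. If two measures on $\mathcal S_0$ have equal mass and restrict to $p$ and $q$ on $\mathcal S$, then by Kantorovich duality the cheapest transport between them costs $\|p-q\|_d$. For integer measures there is an optimal integer plan.

A *profile* is an array $y=(y_1,\dots,y_k)$ with $y_c\in\mathbb R^{\mathcal S}$, and we set $\|y\|_d=\sum_c\|y_c\|_d$. It records the numbers of edges of each type from one node to each community, divided by $\log n$. For a node of $V_a$, the rate function of its clean profile is

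$$I_a(y)=\sum_{c,s}h(y_c^s;\pi_cP^s_{ac}),\qquad h(x;\mu)=x\log(x/\mu)-x+\mu\quad(x\geq 0).$$

The first threshold quantity is

$$D_\gamma=\min_{a\ne b}\ \min\big\{\max\{I_a(y),I_b(y')\}:\ y,y'\ge0,\ \|y-y'\|_d\le2\gamma\big\}. \tag{2}$$

At $\gamma=0$ this is the Chernoff–Hellinger divergence of Abbe and Sandon (2015).

The second quantity compares two entire labelings. An *overlap* is a nonnegative $k\times k$ matrix $\omega$ whose row and column sums both equal $\pi$. It is *trivial* if it is supported on $\{(a,\varphi(a)):a\in[k]\}$ for a symmetry $\varphi$. Define

$$\Delta_\omega(a,a')=\sum_{b,b'}\omega_{bb'}\|P_{ab}-P_{a'b'}\|_d,\qquad \Gamma=\frac12\inf_{\omega\text{ nontrivial}}\ \max_{\omega_{aa'}>0}\Delta_\omega(a,a'). \tag{3}$$

**Proposition 1.** *In the symmetric model, $\Gamma=\|\alpha-\beta\|_d/(2k)$ and*

$$D_\gamma=\max_{w\in\mathbb R^{\mathcal S}}\Big\{\frac1k\sum_{s\in\mathcal S}\big[\alpha^s(1-e^{-w_s})+\beta^s(1-e^{w_s})\big]-\gamma\operatorname{Lip}(w)\Big\}. \tag{4}$$

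### 2.3 Recovery Algorithm

Suppose that $D_\gamma>1$. Fix $\eta>0$ with $1+\eta<D_\gamma$, and let $R_a=\{y\ge0:I_a(y)\le1+\eta\}$. These compact convex sets are at pairwise distance greater than $2\gamma$. By the separation theorem, there are $\kappa>0$ and affine functions $f_{ab}=-f_{ba}$ that are $1$-Lipschitz for $\|\cdot\|_d$ and satisfy $f_{ab}>\gamma+\kappa$ on $R_a$.

Let $\psi(z)$ be the label $a$ with $f_{ab}(z)>0$ for all $b\ne a$, or $1$ if there is none. Then

$$y\in R_a,\quad \|z-y\|_d\le\gamma+\kappa\quad\Longrightarrow\quad\psi(z)=a. \tag{5}$$

For a graph $G$ and a matrix $X\in\mathbb R^{n\times k}$, define the profile $z_v(G,X)$ and the labeling $\Psi(G,X)$ by

$$z_v(G,X)^s_c=(G^sX)_{vc}/\log n,\qquad \Psi(G,X)(v)=\psi(z_v(G,X)).$$

We identify a labeling with its $n\times k$ indicator matrix. The map $\tau\mapsto\Psi(A,\tau)$ is our robust version of the GPI.

To compare labelings $\tau$ and $\tau'$, let $C_{aa'}=\{v:\tau(v)=a,\ \tau'(v)=a'\}$ and $\omega_{aa'}=|C_{aa'}|/n$. Write $e_A(C,C')=(\mathbf 1_C^\top A^s\mathbf 1_{C'})_{s\in\mathcal S}/(n\log n)$. We say that $\tau$ *withstands* $\tau'$ if, for all $a,a'$,

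$$\sum_{b,b'}\big\|e_A(C_{aa'},C_{bb'})-\omega_{aa'}\omega_{bb'}P_{ab}\big\|_d\le\gamma\omega_{aa'}+(\log n)^{-1/4}. \tag{6}$$

The constants $\Lambda,\delta,\rho,r$ and the routine SEARCH are specified in Section 3. We write $\bar F^s=F^s/(\Lambda\log n)$, and $\Pi$ for the orthogonal projection onto the vectors that are constant on each part of the current partition $\mathcal P$.

> **Algorithm 1.** Input: the graph $A$.
>
> *Stage 1: filtering.*
>
> 1. Set $F\leftarrow A$.
> 2. Set $\mathcal P\leftarrow\{[n]\}$.
> 3. For $j=1,\dots,r$, run SEARCH on the map $Tx=(\bar F^s(I-\Pi)x)_{s\in\mathcal S}$. If it returns nothing, go to line 5. If it returns $y\in\{\pm1\}^n$, set $g_j\leftarrow(I-\Pi)y$ and then split each part of $\mathcal P$ according to $y$.
> 4. Let $Q^s=\frac1r\sum_j(\bar F^sg_j)g_j^\top$, evaluated only on edges. Delete from $F$ every edge $uv$ whose type $s$ satisfies $\max\{Q^s_{uv},Q^s_{vu}\}\ge\rho/2$. Go to line 2.
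>
> *Stage 2: robust GPIs.*
>
> 5. For each $X\in\{0,\delta,2\delta,\dots,1\}^{n\times k}$ with $\Pi X=X$, set $\tau\leftarrow\Psi(F,X)$. Repeat $\tau\leftarrow\Psi(A,\tau)$ for $\lceil3\log n/\log\log n\rceil$ steps, and add $\tau$ to the list $\mathcal L$.
> 6. Return $\mathcal L$. Also return a member $\hat\sigma$, if there is one, that has community sizes $\pi_an$, satisfies $\Psi(A,\hat\sigma)=\hat\sigma$, and withstands every member of $\mathcal L$.

### 2.4 Recovery Guarantees and Their Optimality

**Theorem 1 (List recovery).** *Consider any SSBM and any metric $d$.*

*(i) If $D_\gamma>1$, then against every adversary, with probability $1-n^{-\Omega(1)}$, Algorithm 1 runs in $O(n\log^4n)$ time and returns a list of size $O(1)$ that contains $\sigma^*$.*

*(ii) If $D_\gamma<1$, then there are an adversary and a constant $\nu>0$ such that any procedure returning at most $\exp(n^\nu)$ labelings includes $\sigma^*$ with probability $o(1)$.*

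**Theorem 2 (Unique recovery).**

*(i) In any SSBM, if $D_\gamma>1$ and $\gamma<\Gamma$, then against every adversary $\hat\sigma$ achieves exact recovery with probability $1-n^{-\Omega(1)}$.*

*(ii) In the symmetric model, if $\gamma>\Gamma$, then some adversary forces every estimator to mislabel at least $(\frac1{2k}-o(1))n$ nodes with probability at least $\frac12-o(1)$.*

*(iii) In any SSBM, if $\gamma>\Gamma+\sqrt{2\bar d\,\Gamma}+\bar d$, then some adversary forces every estimator to mislabel $\Omega(n)$ nodes with probability at least $\frac12-o(1)$.*

**Corollary 1.** *Consider the symmetric signed model with $\alpha^+>\beta^+$, $\beta^->\alpha^-$ and the unit cost. Exact recovery is achievable in $O(n\log^4n)$ time if*

$$\Phi(\alpha^+,\beta^+,k\gamma)+\Phi(\beta^-,\alpha^-,k\gamma)>k\quad\text{and}\quad\gamma<\frac{\max\{\alpha^+-\beta^+,\ \beta^--\alpha^-\}}{2k}.$$

*If either inequality is strictly reversed, no estimator achieves it w.h.p. For unsigned graphs, the conditions are $\Phi(\alpha,\beta,k\gamma)>k$ and $\gamma<(\alpha-\beta)/(2k)$.*

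## 3 PROOFS OF MAIN RESULTS

This section states the ingredients and derives the theorems from them. The remaining proofs are in the supplementary material. Sections 3.1–3.3 assume $D_\gamma>1$.

### 3.1 Properties of the Clean Graph

Let $M^s_{uv}=P^s_{\sigma^*(u)\sigma^*(v)}\log n/n$ for all $u,v$.

**Lemma 1.** *There are constants $\Lambda\ge\max_{a,b}\|P_{ab}\|_1$ and $C_0$ such that the following event $\mathcal E$ has probability $1-n^{-\Omega(1)}$:*

*(a) all degrees in $B$, and in every admissible $A$, are at most $\Lambda\log n$;*

*(b) $\sum_s\|B^s-M^s\|\le C_0\sqrt{\log n}$;*

*(c) $z_v(B,\sigma^*)\in R_{\sigma^*(v)}$ for every $v$.*

The analysis of the algorithm uses nothing else about $B$, so it covers every adversary. We now fix

$$\varepsilon_0=\frac{\kappa}{4\bar d\Lambda},\qquad \delta\le\frac{\kappa\varepsilon_0}{\bar d\Lambda(1+2k|\mathcal S|)}\quad\text{with }1/\delta\in\mathbb N.$$

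### 3.2 Analysis of the Filtering Stage

The routine SEARCH is a fast approximation of the Alon–Naor type, built on the matrix multiplicative weights method of Arora and Kale (2007).

**Lemma 2.** *There are $\rho=\rho(\delta)>0$ and a randomized routine SEARCH with the following property. Let $T$ be a linear map on $\mathbb R^n$ with $\|T\|\le1$, such that $T$ and $T^\top$ can be applied in $O(n\log n)$ time. In $O(n\log^4n)$ time, SEARCH returns either nothing or some $y\in\{\pm1\}^n$ with $\|Ty\|_2^2\ge\rho n$. If some $x\in[-1,1]^n$ has $\|Tx\|_2\ge\delta\sqrt n$, then it returns nothing with probability at most $n^{-2}$.*

We set $r=\lceil128/(\rho^3\delta)\rceil$. The next proposition is the central step of the upper bounds.

**Proposition 2.** *On $\mathcal E$ and for large $n$, line 4 is executed at most $8/\rho$ times. If $b_v$ is the number of deleted pairs at $v$ that are edges of $B$, then $\sum_vb_v\le\delta\Lambda n\log n$.*

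**Proposition 3.** *On $\mathcal E$ and for large $n$, with probability $1-O(n^{-2})$, some $X$ in line 5 gives a labeling $\Psi(F,X)$ that differs from $\sigma^*$ on at most $\varepsilon_0n$ nodes.*

### 3.3 Analysis of the Robust Generalized Power Iterations

**Proposition 4.** *On $\mathcal E$, let $\varphi$ be a symmetry and let $\tau$ differ from $\varphi\circ\sigma^*$ on $m\le\varepsilon_0n$ nodes. Then $\Psi(A,\tau)$ differs from $\varphi\circ\sigma^*$ on at most $C_1m/\log n$ nodes, where $C_1=(4\bar dC_0/\kappa)^2$.*

**Proposition 5.** *On $\mathcal E$ and for large $n$, $\sigma^*$ withstands every labeling. If $\gamma<\Gamma$, then every labeling that has the correct sizes and withstands $\sigma^*$ differs from some $\varphi\circ\sigma^*$ on at most $\varepsilon_0n$ nodes.*

By Propositions 3 and 4, one run of line 5 ends at $\sigma^*$, since $n(C_1/\log n)^{3\log n/\log\log n}<1$ for large $n$. The partition has at most $2^r$ parts, so $|\mathcal L|\le(1+1/\delta)^{k2^r}$. There are $O(1)$ calls to SEARCH, and each filtering step, GPI and test (6) takes $O(n\log n)$ time. This proves Theorem 1(i).

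Propositions 4 and 5 also show that $\sigma^*$ passes the tests in line 6. If $\gamma<\Gamma$, any member that passes them is within $\varepsilon_0n$ nodes of some $\varphi\circ\sigma^*$. It is a fixed point, so Proposition 4 forces it to equal $\varphi\circ\sigma^*$. This proves Theorem 2(i).

### 3.4 The Two Attacks

For Theorem 1(ii), the adversary finds polynomially many atypical nodes in two communities and gives them all the same profile. Their labels then become exchangeable.

For Theorem 2(ii) and (iii), we couple two copies of the model so that one observed graph is admissible for both. Coupling the pairs independently meets the budget at a typical node. With logarithmic degrees, however, it exceeds the budget at polynomially many nodes when $\gamma$ is close to $\Gamma$, and so it only gives (iii). To obtain the sharp bound (ii), we choose the second labeling as a function of the randomness, in a way that preserves its law exactly.

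## 4 HOW THE SIGNS SHOULD BE WEIGHTED

Consider the symmetric signed model with $\alpha^+>\beta^+$, $\beta^->\alpha^-$ and $D_\gamma>1$. The proof of Proposition 1 shows that we may take $f_{ab}(z)=\langle w,z_a-z_b\rangle/\operatorname{Lip}(w)$, where $w$ maximizes (4). For $k=2$, the second stage is then the iteration $x\leftarrow\operatorname{sign}((w_+A^++w_-A^-)x)$. At $\gamma=0$, the ratio $-w_-/w_+$ is the weight $\xi$ of Wang, Wang and So (2022).

**Unit cost.** The penalty in (4) becomes $\gamma(|w_+|+|w_-|)$. A sign $s$ receives weight zero as soon as $\gamma\ge|\alpha^s-\beta^s|/k$.

**A flip costs two.** If insertions and deletions cost one and flips cost two, the penalty is $\gamma\max\{|w_+|,|w_-|\}$. The log-likelihood weights are then clipped at a common level, as in the robust test of Huber (1965). The level tends to zero as $\gamma\uparrow2\Gamma$, so the two signs eventually receive weights of equal magnitude.

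**The uncorrected weight can lose an unbounded factor.** Take $k=2$ and the unit cost. Under $A^+-\xi A^-$, a typical node has margin $\frac12(\alpha^+-\beta^++\xi(\beta^--\alpha^-)+o(1))\log n$. Each forged negative edge into its own community subtracts $\xi$. Hence the truth is not a fixed point of the uncorrected GPI once

$$\gamma>\tfrac12\big((\alpha^+-\beta^+)/\xi+\beta^--\alpha^-\big).$$

As $\alpha^-\to0$ this bound tends to $\beta^-/2$, however informative the positive edges are.

**Both conditions matter.** Near the boundary (1), the condition $D_\gamma>1$ is the binding one. On the other hand, $D_\gamma>0$ for all $\gamma<2\Gamma$, and scaling $(\alpha,\beta,\gamma)$ by $t$ scales $D_\gamma$ and $\Gamma$ by $t$. For large degrees, list recovery therefore tolerates nearly twice the budget that unique recovery does.

## 5 CONCLUSION

We determined how many corrupted edges per node exact community recovery can withstand, and attained this limit in nearly-linear time. The answer is sharp for list recovery in every SSBM and for unique recovery in the symmetric SSBM. For unique recovery in other models, the gap between parts (i) and (iii) of Theorem 2 remains open, as do the boundary cases. The algorithm assumes known parameters, and the constants in its first stage are far too large for practical use.

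---

# Supplementary Material

We write $|B|=\sum_sB^s=M+N$, where $M=\sum_sM^s$. The entries of $M$ lie in $[0,\Lambda\log n/n]$, and on $\mathcal E$ we have $\|N\|\le C_0\sqrt{\log n}$.

Changing the type of one pair from $s$ to $t$ moves a vector of edge counts by at most $d(s,t)$ in $\|\cdot\|_d$. Hence, for any graphs $G,G'$ and any labeling $\tau$,

$$\|z_v(G,\tau)-z_v(G',\tau)\|_d\le\frac1{\log n}\sum_ud(G_{uv},G'_{uv}). \tag{7}$$

## A Proofs of Proposition 1 and Corollary 1

**The value of $\Gamma$.** In the symmetric model, $\Delta_\omega(a,a')=2(1/k-\omega_{aa'})\|\alpha-\beta\|_d$. A nontrivial overlap has a row with two positive entries, and so it has a positive entry of size at most $1/(2k)$. Thus $\Gamma\ge\|\alpha-\beta\|_d/(2k)$. Equality is attained by taking $\omega_{aa'}=1/(2k)$ for $a,a'\in\{1,2\}$ and $\omega_{aa}=1/k$ for $a\ge3$.

**The value of $D_\gamma$.** Let $J$ exchange coordinates $a$ and $b$ of a profile, so that $I_b(y)=I_a(Jy)$. If $(y,y')$ is feasible in (2), then so is $(Jy',Jy)$, with the same value. Averaging and using convexity, we may assume that $y'=Jy$. Hence

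$$D_\gamma=\min\{I_a(y):\|y_a-y_b\|_d\le\gamma\}=\min_{y\ge0}\sup_w\big\{I_a(y)+\langle w,y_a-y_b\rangle-\gamma\operatorname{Lip}(w)\big\}.$$

This convex problem is strictly feasible, so we may exchange the minimum and the supremum. The identity $\min_{x\geq 0}\{h(x;\mu)+wx\}=\mu(1-e^{-w})$ then gives (4).

For a maximizer $w$ and any $y\in R_a$, the same computation gives

$$\langle w,y_a-y_b\rangle\ge\gamma\operatorname{Lip}(w)+D_\gamma-1-\eta.$$

This justifies the choice of $f_{ab}$ in Section 4.

**Corollary 1.** Under the unit cost, $\operatorname{Lip}(w)=\max\{w_+,w_-,0\}-\min\{w_+,w_-,0\}$. Replacing a negative $w_+$ or a positive $w_-$ by $0$ increases the sum in (4) and does not increase $\operatorname{Lip}(w)$. So we may assume $w_+\ge0\ge w_-$, and then $\operatorname{Lip}(w)=|w_+|+|w_-|$.

It follows that $kD_\gamma$ is the sum, over $(p,q)=(\alpha^+,\beta^+)$ and $(\beta^-,\alpha^-)$, of

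$$\max_{u\ge0}\{p+q-pe^{-u}-qe^u-gu\},\qquad g=k\gamma.$$

If $g\ge p-q$, the maximum is $0$. Otherwise it is attained where $pe^{-u}-qe^u=g$. There $pe^{-u}+qe^u=\sqrt{g^2+4pq}$, and the value is $\Phi(p,q,g)$.

The same reduction gives $\|\alpha-\beta\|_d=\max\{\alpha^+-\beta^+,\beta^--\alpha^-\}$. Theorems 1 and 2 now apply. The unsigned case has only the first term. ∎

## B Proof of Lemma 1

The Chernoff bound gives (a) for $B$. An admissible $A$ has at most $\gamma\log n/\min_{s\ne t}d(s,t)$ additional edges at each node.

Part (b) follows from Theorem 5.2 of Lei and Rinaldo (2015). It states that if a graph on $n$ nodes has independent edges with probabilities at most $c\log n/n$, then its adjacency matrix is within $C(c)\sqrt{\log n}$ of its mean in spectral norm, with probability at least $1-n^{-2}$. The diagonal of $M^s$ contributes only $O(\log n/n)$.

For (c), let $v\in V_a$ and let $W_c\subseteq V_c\setminus\{v\}$ have size $(1-o(1))\pi_cn$. Let $m=(m^s_c)$ be a nonnegative integer array with entries $O(\log n)$. The multinomial formula and Stirling's approximation give, uniformly in $m$,

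$$\mathbb P\big(v\text{ has exactly }m^s_c\text{ edges of type }s\text{ into }W_c\text{ for all }c,s\big)=n^{-I_a(m/\log n)+o(1)}. \tag{8}$$

Only $(\log n)^{O(1)}$ arrays are compatible with (a). A union bound over nodes and arrays shows that, with probability at most $n^{-\eta+o(1)}$, (a) holds and (c) fails. ∎

## C Proofs in Section 3.2

### C.1 Proof of Lemma 2

Put $\theta=\delta^2$, $K=8/\theta$, $\epsilon=\theta/32$ and $t_0=\lceil8\log n/(\epsilon\theta)\rceil$. Starting from $H_1=0$, define for $t\le t_0$

$$Y_t=\frac{n\,e^{H_t}}{\operatorname{tr}e^{H_t}},\qquad G_t=T^\top T-2D_t,\qquad H_{t+1}=H_t+\epsilon G_t.$$

Here $D_t$ is any diagonal $0/1$ matrix whose $v$th entry is $1$ if $(Y_t)_{vv}>2K$ and $0$ if $(Y_t)_{vv}\le K$. Thus $\operatorname{tr}D_t\le n/K$ and $\|G_t\|\le2$.

**Some round is good.** The Golden–Thompson inequality and $e^{\epsilon G_t}\preceq I+\epsilon G_t+4\epsilon^2I$ give

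$$\log\operatorname{tr}e^{H_{t_0+1}}\le\log n+\frac\epsilon n\sum_t\langle G_t,Y_t\rangle+4\epsilon^2t_0.$$

Suppose that $x\in[-1,1]^n$ has $\|Tx\|_2^2\ge\theta n$. Then $x^\top G_tx\ge3\theta n/4$ for every $t$, so the left side is at least $3\epsilon\theta t_0/4$. Hence $\langle G_t,Y_t\rangle\ge\theta n/2$ for some $t$.

Let $E=I-D_t$. Since $\|Tg\|_2^2\le2\|TEg\|_2^2+2\|D_tg\|_2^2$ for all $g$, we have $G_t\preceq2ET^\top TE$. Therefore $\langle T^\top T,EY_tE\rangle\ge\theta n/4$.

**Rounding.** Let $g$ be a centered Gaussian vector with covariance $\lambda EY_tE$, where $\lambda\in[0.9,1.1]$. Its coordinates have variance at most $3K$, and $\mathbb E\|Tg\|_2^2\ge\theta n/5$.

Clip the coordinates to $[-L,L]$ to obtain $g'$, where the constant $L=L(\theta)$ is so large that $\mathbb E\|g-g'\|_2^2\le\theta n/20$. By the triangle inequality, $\mathbb E\|Tg'\|_2^2\ge\theta n/20$. Draw independent signs $y_v$ with means $g'_v/L$. Jensen's inequality gives $\mathbb E\|Ty\|_2^2\ge2\rho n$, where $\rho=\theta/(40L^2)$.

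Since $\|Ty\|_2^2\le n$, the event $\|Ty\|_2^2\ge\rho n$ has probability at least $\rho$. SEARCH makes $O(\log n)$ trials in every round and returns any $y$ that passes this test.

**Running time.** We have $\|H_t\|=O(\log n)$. So a Taylor polynomial of degree $O(\log n)$ applies $e^{H_t/2}$ to a vector, with any fixed inverse polynomial relative error, in $O(n\log^2n)$ time.

Applying it to $O(\log n)$ standard Gaussian vectors and averaging the squared coordinates estimates every diagonal entry of $e^{H_t}$ within a factor $1\pm0.01$, with probability $1-n^{-4}$. This suffices to choose $D_t$ and to sample $g$. The $t_0$ rounds take $O(n\log^4n)$ time in total. ∎

### C.2 Proof of Proposition 2

The symmetric matrix $\sum_s\bar F^s$ is nonnegative with row sums at most $1$. Hence $\|T\|\le1$, and Lemma 2 applies.

Consider one execution of line 4. Each $g_j$ is constant on the parts of the partition after step $j$, and is orthogonal to all vectors that are constant on the parts before step $j$. So $g_1,\dots,g_r$ are orthogonal. They satisfy $\|g_j\|_\infty\le2$ and $\|g_j\|_2^2\le n$. The vectors $h^s_j=\bar F^sg_j$ satisfy

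$$\|h_j^s\|_\infty\le2,\qquad\rho n\le\sum_s\|h^s_j\|_2^2\le n.$$

In particular, $|Q^s_{uv}|\le4$.

**Many edges are deleted.** We have

$$\sum_s\langle F^s,Q^s\rangle=\frac{\Lambda\log n}r\sum_{j,s}\|h_j^s\|_2^2\ge\rho\Lambda n\log n.$$

There are at most $\Lambda n\log n$ ordered edges, so those with score below $\rho/2$ contribute at most $\rho\Lambda n\log n/2$. Thus at least $\rho\Lambda n\log n/8$ ordered edges are deleted. This can happen at most $8/\rho$ times.

**Few of them are edges of $B$.** Orthogonality gives

$$\sum_s\|Q^s\|_F^2=r^{-2}\sum_{j,s}\|h^s_j\|_2^2\|g_j\|_2^2\le n^2/r.$$

Boundedness gives

$$\langle N,Q^s\circ Q^s\rangle=r^{-2}\sum_{i,j}(h^s_i\circ h^s_j)^\top N(g_i\circ g_j)\le16n\|N\|.$$

Since $|B|=M+N$, these two bounds yield

$$\sum_s\langle|B|,Q^s\circ Q^s\rangle\le\frac{\Lambda n\log n}r+16|\mathcal S|C_0n\sqrt{\log n}\le\frac{2\Lambda n\log n}r$$

for large $n$. Each deleted pair that is an edge of $B$, of any type, contributes at least $\rho^2/4$ to the left side. Summing over the executions of line 4 and counting both endpoints, we obtain

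$$\sum_vb_v\le2\cdot\frac8\rho\cdot\frac4{\rho^2}\cdot\frac{2\Lambda n\log n}r\le\delta\Lambda n\log n.\qquad∎$$

### C.3 Proof of Proposition 3

Let $X^*$ be the indicator matrix of $\sigma^*$, with columns $X_c^*$. With probability $1-O(n^{-2})$, no call to SEARCH errs. The last call returned nothing, so $\|\bar F^s(I-\Pi)X^*_c\|_2\le\delta\sqrt n$ for all $s,c$.

Some $X$ in line 5 is entrywise within $\delta$ of $\Pi X^*$. For this $X$ we have $\|\bar F^s(X_c-X^*_c)\|_2\le2\delta\sqrt n$, and therefore

$$\sum_v\|z_v(F,X)-z_v(F,\sigma^*)\|_d\le\bar d\Lambda\sum_{s,c}\|\bar F^s(X_c-X_c^*)\|_1\le2k|\mathcal S|\bar d\Lambda\delta n.$$

Let $B'$ be $B$ with every deleted pair set to $0$. Then $F$ is admissible for $B'$, because both graphs vanish on the deleted pairs. Two applications of (7) give

$$\|z_v(F,\sigma^*)-z_v(B,\sigma^*)\|_d\le\gamma+\bar d\,b_v/\log n.$$

By (5) and Lemma 1(c), a node $v$ is mislabeled only if

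$$\|z_v(F,X)-z_v(F,\sigma^*)\|_d+\bar d\,b_v/\log n>\kappa.$$

By Proposition 2, the left sides sum to at most $\bar d\Lambda(1+2k|\mathcal S|)\delta n\le\kappa\varepsilon_0n$. ∎

## D Proofs in Section 3.3

### D.1 Proof of Proposition 4

The event $\mathcal E$ is unchanged when $\sigma^*$ is replaced by $\varphi\circ\sigma^*$, so we may take $\varphi$ to be the identity. Let $S$ be the set of nodes where $\tau\ne\sigma^*$. By (7),

$$\|z_v(A,\tau)-z_v(B,\sigma^*)\|_d\le\gamma+\|z_v(B,\tau)-z_v(B,\sigma^*)\|_d\le\gamma+\frac{2\bar d\,(|B|\mathbf 1_S)_v}{\log n}.$$

By (5), a node mislabeled by $\Psi(A,\tau)$ has $(|B|\mathbf 1_S)_v>\kappa\log n/(2\bar d)$. Since $(M\mathbf 1_S)_v\le\Lambda\varepsilon_0\log n=\kappa\log n/(4\bar d)$, such a node has $(N\mathbf 1_S)_v>\kappa\log n/(4\bar d)$. The claim follows from $\|N\mathbf 1_S\|_2^2\le C_0^2m\log n$. ∎

### D.2 Proof of Proposition 5

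Form $C_{aa'}$ and $\omega$ from the pair $(\sigma^*,\tau)$. Admissibility gives

$$\sum_{b,b'}\|e_A(C_{aa'},C_{bb'})-e_B(C_{aa'},C_{bb'})\|_d\le\gamma\omega_{aa'}.$$

Lemma 1(b) gives $e_B(C_{aa'},C_{bb'})=\omega_{aa'}\omega_{bb'}P_{ab}+O((\log n)^{-1/2})$, uniformly in $\tau$. So $\sigma^*$ withstands $\tau$.

If $\tau$ also withstands $\sigma^*$, then (6) holds for the same cells with $P_{a'b'}$ in place of $P_{ab}$. The triangle inequality yields

$$\omega_{aa'}\Delta_\omega(a,a')\le2\gamma\omega_{aa'}+2(\log n)^{-1/4}\qquad\text{for all }a,a'.$$

Suppose that the second claim fails for infinitely many $n$, and take a limit point of the corresponding overlaps. It has mass at least $\varepsilon_0$ outside the graph of each symmetry, so it is nontrivial. It also satisfies $\Delta_\omega\le2\gamma$ on its support. This contradicts $\gamma<\Gamma$. ∎

## E Proof of Theorem 1(ii)

Choose $a\ne b$ and profiles $y,y'$ with $I_a(y)<1$, $I_b(y')<1$ and $\|y-y'\|_d\le2\gamma$. Moving both slightly toward their midpoint $z$, we may assume that $\|y-y'\|_d<2\gamma$. Fix $\nu>0$ with

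$$2\nu<\min\{1/2,\ 1-I_a(y),\ 1-I_b(y')\},$$

and let $q=\lceil n^{2\nu}\rceil$.

**Choosing the nodes.** Pick uniformly random sets $U_a\subset V_a$ and $U_b\subset V_b$ of size $\lfloor n/\log^2n\rfloor$. Let $U=U_a\cup U_b$ and $W_c=V_c\setminus U$. Call a node of $U_a$ *eligible* if it has no clean edge inside $U$ and its edge counts into the sets $W_c$ equal $\lfloor y\log n\rfloor$. Define eligibility in $U_b$ in the same way with $y'$.

A node has an edge inside $U$ with probability $O(1/\log n)$. So w.h.p. at least half of each of $U_a$ and $U_b$ has none. The edges from distinct nodes of $U$ to the sets $W_c$ are independent of each other and of the edges inside $U$. By (8), w.h.p. both sets contain at least $q$ eligible nodes. Condition on this event, choose $q$ eligible nodes uniformly from each set, and call their union $S$.

**The attack.** For each $v\in S$, change its edge counts to $\lfloor z\log n\rfloor$ by applying a fixed optimal integer transport plan to uniformly chosen endpoints in each $W_c$. Do this independently for different $v$, and call the resulting graph $\tilde A$.

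The cost at $v\in S$ is at most $\frac12\|y-y'\|_d\log n+O(1)\le\gamma\log n$. A given node outside $U$ is touched by each $v\in S$ independently with probability $O(\log n/n)$. Since $n(q\log n/n)^3\to0$, w.h.p. no such node is touched three times. So $\tilde A$ is admissible w.h.p. The adversary outputs $\tilde A$ when it is defined and admissible, and outputs $B$ otherwise. It suffices to analyze $\tilde A$.

**The labels on $S$ are lost.** The selection of $S$ depends on the rows of its nodes only through their counts. So, given $\sigma^*$, $U$, $S$ and all pairs not meeting $S$, the new rows are independent and uniform among the rows that vanish on $U$ and have counts $\lfloor z\log n\rfloor$.

Now condition on $S$, and let $\chi$ be a permutation of $S$. By the previous paragraph, applying $\chi$ to $\tilde A$ alone preserves the joint law of $(\sigma^*,\tilde A)$. Applying it to both $\sigma^*$ and $\tilde A$ also preserves this law, because the construction does not depend on the names of the nodes. Hence applying $\chi$ to $\sigma^*$ alone preserves it too.

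Given $\tilde A$, $S$ and the labels outside $S$, all $\binom{2q}q\ge2^q$ balanced labelings of $S$ are therefore equally likely. A list of size $\exp(n^\nu)$ contains $\sigma^*$ with probability at most $\exp(n^\nu)2^{-q}+o(1)=o(1)$. ∎

## F Proof of Theorem 2(ii) and (iii)

It suffices to couple two copies $(\sigma,B)$ and $(\sigma',B')$ of the model with a graph $A$ so that, w.h.p., $A$ is admissible for both $B$ and $B'$, and $\sigma'$ differs from every $\varphi\circ\sigma$ on at least $m$ nodes.

Indeed, the adversary tosses a fair coin to decide which copy its input represents, and samples $A$ from the corresponding conditional law. It leaves the graph unchanged if the sample is not admissible. No output has fewer than $m/2$ errors with respect to both labelings. So every estimator makes at least $m/2$ errors with probability at least $\frac12-o(1)$.

### F.1 The Symmetric Model

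Fix $\gamma'\in(\Gamma,\gamma)$ and $\epsilon>0$ with $2\gamma'+\bar d\epsilon<2\gamma$. Condition on $V'=V_1\cup V_2$, on the labels outside $V'$, and on all pairs not contained in $V'$. These data will be common to the two copies. By symmetry of the model, the split of $V'$ is still a uniform balanced vector $x\in\{\pm1\}^{V'}$.

**Step 1: Randomness that does not depend on the labels.** For each pair $uv$ in $V'$, independently draw $(L^{\rm in}_{uv},L^{\rm out}_{uv})$ from an optimal coupling of the within-community and across-community edge laws. Let $B(x)$ use $L^{\rm in}_{uv}$ if $x_u=x_v$ and $L^{\rm out}_{uv}$ otherwise. Any $x$ that is uniform and balanced conditionally on $L$ yields a correct sample $(x,B(x))$.

Set $H_{uv}=d(L^{\rm in}_{uv},L^{\rm out}_{uv})$, which has mean $\|\alpha-\beta\|_d\log n/n$. Call $u$ and $v$ *neighbors* if $H_{uv}>0$. The neighbor graph has independent edges of probability $O(\log n/n)$. As in Lemma 1, w.h.p. its degrees are $O(\log n)$ and every set $Z$ spans

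$$O\big(|Z|^2\log n/n+|Z|\sqrt{\log n}\big) \tag{9}$$

edges.

**Step 2: Removing expensive nodes.** Split $V'$ by index into sets $S_0$ and $S_1$ of size $n/k$. The $H$-weight from a node into either set has mean at most $2\Gamma\log n$. Call the node *heavy* if one of these two weights exceeds $2\gamma'\log n$. By Bernstein's inequality, this has probability $n^{-\Omega(1)}$. So w.h.p. the set $Z_0$ of heavy nodes and their neighbors has size $o(n)$.

Starting from $Z_0$, repeatedly add any node with at least $\epsilon\log n$ neighbors in the current set, and let $Z$ be the final set. Then $|Z|\le2|Z_0|$. Otherwise some set of size $2|Z_0|>0$ would span at least $\epsilon|Z_0|\log n$ edges, contradicting (9). Put $S'=S_0\setminus Z$. This set is determined by $L$ and does not depend on $x$.

**Step 3: The second labeling.** Let $j=\sum_{v\in S'}x_v$. Let $R$ be a uniformly random set of $|j|$ nodes of $S'$ that carry the majority sign of $x$ on $S'$. Put $S=S'\setminus R$, and obtain $x'$ from $x$ by flipping the signs on $S$.

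The sum of $x$ over $S$ is zero. Hence $x'$ is balanced and has the same sum $j$ on $S'$. The transitions $x\to x'$ and $x'\to x$ both have probability

$$\binom{(|S'|+|j|)/2}{|j|}^{-1}.$$

The transition kernel is symmetric, so $x'$ is uniform given $L$. Thus $(x',B(x'))$ is an exact second copy of the model.

By Chebyshev's inequality, $|R|\le n^{2/3}$ w.h.p. Given $L$ and $|R|$, the set $R$ is uniform in $S'$. Since $n(n^{-1/3}\log n)^4\to0$, w.h.p. every node has at most three neighbors in $R$. Moreover, $S$ contains $(\frac1{2k}-o(1))n$ nodes of each of $V_1$ and $V_2$, which is half of each. So we may take $m=(\frac1k-o(1))n$.

**Step 4: The observed graph.** The graphs $B(x)$ and $B(x')$ differ only on pairs between $S$ and $V'\setminus S$, where their distance is $H_{uv}$. The total weight of these pairs at a node $v$ is bounded as follows.

- If $v$ is heavy, then neither $v$ nor any of its neighbors is in $S$, so the weight is $0$.
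- If $v\notin S$ is not heavy, then the weight is at most $2\gamma'\log n$, because $S\subseteq S_0$.
- If $v\in S$, then $v\notin Z$ and $V'\setminus S\subseteq S_1\cup Z\cup R$. So the weight is at most $2\gamma'\log n+\bar d(\epsilon\log n+3)$.

For each of the finitely many positive values of $H$, the crossing pairs with that value form a bipartite graph. Decompose it into even cycles and paths, with each node an endpoint of at most one path, and color the edges alternately red and blue. At every node the two color counts differ by at most one.

Let $A$ agree with $B(x')$ on the red pairs and with $B(x)$ elsewhere. At each node, the cost of $A$ relative to either graph is at most $(\gamma'+\bar d\epsilon/2)\log n+O(1)\le\gamma\log n$. This proves (ii). ∎

### F.2 General Models

Choose $\Gamma'>\Gamma$ with $\gamma>\Gamma'+\sqrt{2\bar d\,\Gamma'}+\bar d$, and a nontrivial overlap $\omega$ with $\Delta_\omega<2\Gamma'$ on its support. By integrality of the transportation polytope, the entries of $n\omega$ can be rounded up or down to an integer table with the same row and column sums. Draw $(\sigma,\sigma')$ uniformly among the pairs of labelings with this table. Each labeling is uniform, and they differ on $\Omega(n)$ nodes under every symmetry.

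Couple $B_{uv}$ and $B'_{uv}$ optimally, independently over pairs, and let a fair coin choose $A_{uv}$ from these two values. At each node, the cost of $A$ relative to either graph is a sum of independent variables in $[0,\bar d]$. For large $n$, its mean is at most $\Gamma'\log n$ and its variance is at most $\bar d\,\Gamma'\log n$.

By Bernstein's inequality, the cost exceeds

$$\Gamma'\log n+\sqrt{2\bar d\,\Gamma' t\log n}+\bar dt$$

with probability at most $e^{-t}$. Take $t=(1+\epsilon)\log n$ with $\epsilon>0$ small enough that this quantity is at most $\gamma\log n$. A union bound over the nodes shows that w.h.p. $A$ is admissible for both graphs. This proves (iii). ∎
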